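# VISCOSITY SOLUTIONS FOR BILEVEL PROBLEMS WITH NASH EQUILIBRIUM CONSTRAINTS AND SEPARATELY CONTINUOUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan obtained viscosity solutions for bilevel problems with Nash equilibrium constraints under continuity conditions that are joint in the leader's strategy and the followers' profile. We show that separate continuity in these two variables suffices, provided the strategy sets are sequentially compact and the followers always have an equilibrium. The original regularized problems can then be unsolvable, so we embed them in a larger family in which a profile may be tested against finitely many deviations.

For pessimistic problems on weakly compact subsets of separable Banach spaces, the deviations can be fixed independently of the objective functions. For optimistic and intermediate problems our choice depends on the data, and we prove that no Borel measurable approximation of the value works in general. Finally, for pessimistic problems on compact metric spaces, we determine which of the separate continuity conditions can be weakened to semicontinuity without losing a pointwise convergent lower semicontinuous regularization.

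*Mathematics Subject Classification:* 49J45, 49J53, 91A65, 54H05.

*Keywords and phrases:* bilevel problem, Nash equilibrium, viscosity solution, separate continuity, epiconvergence.

## 1. Introduction

Let $T'$ be a nonempty subset of a Hausdorff space $(T,\tau)$. For $i=1,\dots,k$, let $K_i$ be a nonempty subset of a Banach space $V_i$ carrying a topology $\sigma_i$. We write $K=\prod_iK_i$ and $V=\prod_iV_i$, and we denote the product topology by $\sigma$.

A leader with cost $L:T'\times K\to\mathbb R\cup\{+\infty\}$ selects $t\in T'$. Then $k$ followers play the game with real-valued costs $f_i(t,\cdot)$, each bounded from below on $K$. Put

$$\Delta_i(t,x,y_i)=f_i(t,x)-f_i(t,y_i,x_{-i}),\qquad \Psi(t,x,y)=\sum_{i=1}^k\Delta_i(t,x,y_i),\qquad G(t,x)=\sup_{y\in K}\Psi(t,x,y).$$

Thus $\Psi$ is the Nikaidô–Isoda function, and $\mathcal N(t)=\{x\in K:G(t,x)=0\}$ is the set of Nash equilibria. Given $\eta:T'\to[0,1]$, let

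$$\varphi(t)=\inf_{x\in\mathcal N(t)}L(t,x),\qquad \omega(t)=\sup_{x\in\mathcal N(t)}L(t,x),\qquad C=\eta\varphi+(1-\eta)\omega,$$

with $0\cdot\infty=0$. Throughout, we assume that $\mathcal N(t)\ne\emptyset$ for every $t$ and, unless $\eta\equiv0$, that $\varphi>-\infty$. The *intermediate bilevel problem* is

$$(P)\qquad\text{minimize } C \text{ over } T',$$

and its value is $v=\inf_{T'}C$. The choices $\eta\equiv0$ and $\eta\equiv1$ give the pessimistic and the optimistic problem.

Since $(P)$ may have no solution, Lignola and Morgan [10] replaced $C$ by

$$C^\varepsilon(t)=\eta(t)\varphi(t)+(1-\eta(t))\sup\{L(t,x):G(t,x)<\varepsilon\},\tag{1}$$

which uses the strict approximate equilibria of [16]. Borrowing a term from Attouch [1], they called *viscosity solutions* the limit points of minimizers of $C^{\varepsilon_n}$, with $\varepsilon_n\downarrow0$, whose values tend to $v$. They proved existence when $T'$ and $K$ are sequentially compact, $\eta$ is continuous, and $L,f_1,\dots,f_k$ are jointly continuous [10, Corollary 3.2]. More general joint semicontinuity conditions are given in [10, Propositions 3.1 and 3.2].

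Their later work treats quasi-equilibrium constraints [11], viscosity solutions relative to other regularizations [12, 13], and several leaders [14]; see also the survey [5]. Recent approximation results for pessimistic problems appear in [4, 17]. To our knowledge, all these results require continuity or semicontinuity in the pair $(t,x)$.

In infinite dimension this is a serious restriction. Compactness usually calls for weak topologies, and then even the payment $\langle t,x\rangle$ for a quantity $x$ at a price $t$ is only separately continuous. Example 2.1 shows that, for data of this kind, $C^\varepsilon$ can fail to have a minimizer for all small $\varepsilon$. The regularization therefore has to be extended.

A *rule* is any map $r=(r_1,\dots,r_k):K\to K$. At the profile $x$, it proposes the deviation $r_i(x)$ to follower $i$. For a set $R$ of rules containing the identity and a set $E\subseteq K$, put

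$$G_R(t,x)=\sum_{i=1}^k\sup_{r\in R}\Delta_i(t,x,r_i(x)),\qquad \varphi_E(t)=\inf_{x\in E\cap\mathcal N(t)}L(t,x),$$

where $\inf\emptyset=+\infty$. The pair $(R,E)$ is *admissible* if $G_R(\cdot,x)$ is sequentially upper semicontinuous for every $x$ and $\varphi_E$ is sequentially lower semicontinuous.

A *scheme* consists of admissible pairs $(R_n,E_n)$, nondecreasing under inclusion, and positive numbers $\varepsilon_n\downarrow0$. It is *finite* if all the sets $R_n$ and $E_n$ are finite. A scheme defines

$$\mathcal N_n(t)=\{x\in K:G_{R_n}(t,x)<\varepsilon_n\},\qquad \omega_n(t)=\sup_{x\in\mathcal N_n(t)}L(t,x),$$

$$\varphi_n=\min\{\varphi_{E_n},\omega_n\},\qquad C_n=\eta\varphi_n+(1-\eta)\omega_n.$$

We denote by $(P_n)$ the problem of minimizing $C_n$ over $T'$, and by $v_n$ its value.

**Definition 1.1.** A *viscosity solution* of $(P)$, relative to a scheme, is the $\tau$-limit of a subsequence of a sequence $(t_n)_n$ such that $t_n$ solves $(P_n)$ for every $n$ and $C_n(t_n)\to v$.

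If $R_n$ consists of all rules and $E_n=K$, then $C_n=C^{\varepsilon_n}$ and we recover the definition in [10].

The word "separately" will always refer to the two variables $t$ and $x$, where $x$ is the whole profile. For $T'$ sequentially compact and $\eta$ upper semicontinuous, our results are the following.

- If $K$ is sequentially compact and the costs are separately continuous, viscosity solutions exist relative to a finite scheme that depends on the data. This follows from Theorem 3.1, whose hypotheses are weaker still and which contains the existence result of [10].
- If moreover $\eta\equiv0$, $K$ is norm separable and $\sigma$ is the weak or the norm topology, one explicit scheme works for all such costs. The same scheme covers a class of monotone games whose costs are not weakly continuous in $x$ (Theorem 3.2).
- On compact metric spaces, the bounded functions $\omega$ arising from separately continuous data are exactly the bounded pointwise limits of lower semicontinuous functions (Theorem 4.1).
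- On compact metric spaces and for $\eta\equiv0$, a pointwise convergent lower semicontinuous regularization still exists if $L$ is only lower semicontinuous in $t$ and upper semicontinuous in $x$. The cost of a single follower may in addition be only upper semicontinuous in $t$ and lower semicontinuous in $x$. Every other replacement of continuity by semicontinuity in one variable, and every constant $\eta>0$, allows problems with no such regularization and families of problems with a non-Borel value (Theorem 4.2).

Testing finitely many constraints is a classical device in semi-infinite programming [2]. Related devices are used for pessimistic bilevel problems in [19, 20] and for Nash equilibria in [7], and equilibria relative to a set of deviation maps appear in [8]. Here these ideas serve to remove joint continuity.

## 2. Preliminary Results

As in [10], compactness, closedness, continuity and semicontinuity are meant sequentially, and a limit point is the limit of a subsequence. We abbreviate lower and upper semicontinuous to lsc and usc.

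For a function $g$ on $T'$, let $(\operatorname{cl}g)(t)=\sup_U\inf_Ug$, where $U$ runs over the neighborhoods of $t$ in $T'$. A sequence $(g_n)_n$ *epiconverges* to $h$ if, for every $t$,

$$\sup_U\liminf_n\inf_Ug_n=\sup_U\limsup_n\inf_Ug_n=h(t).$$

On first countable spaces this agrees with the sequential definition [6, Proposition 8.1].

The next three lemmas are elementary variants of standard facts. We prove them to make clear that no condition on the pair $(t,x)$ is used. A set-valued map $Y$ from $T'$ to $K$ has *open fibres* if $x\in Y(t)$ and $t_j\to t$ imply $x\in Y(t_j)$ for large $j$.

**Lemma 2.1.** *If $Y$ has nonempty values and open fibres, and $L(\cdot,x)$ is lsc for every $x$, then $t\mapsto\sup_{x\in Y(t)}L(t,x)$ is lsc.*

**Proof.** Let $t_j\to t$ and $x\in Y(t)$. Then

$$\liminf_j\sup_{Y(t_j)}L(t_j,\cdot)\ge\liminf_jL(t_j,x)\ge L(t,x).$$

Take the supremum over $x\in Y(t)$. □

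We say that sets $Y_n\subseteq K$ *shrink to* a nonempty set $A$ if $A\subseteq Y_{n+1}\subseteq Y_n$ for all $n$ and every sequence with $x_n\in Y_n$ has a $\sigma$-limit point in $A$.

**Lemma 2.2.** *If $(Y_n)_n$ shrinks to $A$ and $L(t,\cdot)$ is usc, then $\sup_{Y_n}L(t,\cdot)\downarrow\sup_AL(t,\cdot)$.*

**Proof.** Otherwise there are a real number $c>\sup_AL(t,\cdot)$ and points $x_n\in Y_n$ with $L(t,x_n)>c$ for all $n$. A limit point $\bar x\in A$ satisfies $L(t,\bar x)\ge c$, which is impossible. □

**Lemma 2.3.** *Let $T'$ be compact. Let $g_n:T'\to\mathbb R\cup\{+\infty\}$ be lsc, with $g\le g_{n+1}\le g_n$, and suppose that $g_n\to g$ at every point of a set $S\subseteq T'$. Then each $g_n$ attains its minimum, and the following hold.*

(i) *If $\inf_Sg=\inf_{T'}g$, then $\min_{T'}g_n\downarrow\inf_{T'}g$. Every sequence of minimizers has a limit point, and every such point minimizes $\operatorname{cl}g$.*

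(ii) *If $\inf_{U\cap S}g=\inf_Ug$ for all $U$ in a base of $T'$, then $(g_n)_n$ epiconverges to $\operatorname{cl}g$.*

**Proof.** Minimizers and limit points exist by compactness. For every $U\subseteq T'$,

$$\inf_Ug\le\lim_n\inf_Ug_n\le\inf_{U\cap S}g.$$

This gives (ii) and, with $U=T'$, the convergence of the minima in (i).

Suppose that minimizers $t_{n_j}$ converge to $\tilde t$. Every neighborhood $U$ of $\tilde t$ then satisfies $\inf_Ug\le\lim_jg_{n_j}(t_{n_j})=\inf_{T'}g$. Hence $(\operatorname{cl}g)(\tilde t)=\inf_{T'}g$, and this number is a lower bound for $\operatorname{cl}g$. □

The following example shows that (1) cannot handle separately continuous data, even when the follower's problem is linear.

**Example 2.1.** Let $k=1$. Give $\ell^2$, with basis $e_0,e_1,\dots$, its weak topology, and set

$$T'=K=\Big\{x\ge0:\sum_{j\ge0}x_j\le1\Big\},\qquad f_1(t,x)=-\frac{x_0}2-\sum_{j\ge1}t_jx_j,\qquad L(t,x)=x_0+\sum_{j\ge1}\frac{x_j}j.$$

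Here subscripts of $t$ and $x$ denote coordinates. The sets are compact, $L$ is continuous and $f_1$ is separately continuous. The map $\mathcal N$ is not closed, because $\mathcal N(e_j)=\{e_j\}$ for $j\ge1$, $e_j\rightharpoonup0$ and $\mathcal N(0)=\{e_0\}$.

Let $\eta$ be any constant in $[0,1]$, let $0<\varepsilon<1/2$, and write $\omega^\varepsilon$ for the supremum in (1). We have $G(t,x)=p(t)+f_1(t,x)$, where $p(t)=\max\{1/2,t_1,t_2,\dots\}$.

If $p(t)=1/2$, then $e_0\in\mathcal N(t)$ and $\omega^\varepsilon(t)=1$. Otherwise $p(t)=t_j>1/2$ for some $j\ge1$. For $0\le s\le1$ we then have $G(t,se_0+(1-s)e_j)=s(t_j-1/2)\le s/2$, so

$$\omega^\varepsilon(t)\ge2\varepsilon+(1-2\varepsilon)/j.\tag{2}$$

Equality holds at $t=e_j$, since $G(e_j,x)\ge(1-x_j)/2$ and $L(e_j,x)\le1-x_j+x_j/j$.

Moreover, $\varphi(e_j)=1/j$, and $\varphi>0$ everywhere because $\mathcal N(t)$ is compact and does not contain $0$. Therefore $C^\varepsilon>2(1-\eta)\varepsilon$ on $T'$, while $C^\varepsilon(e_j)\to2(1-\eta)\varepsilon$. Thus $C^\varepsilon$ has no minimizer, and there is no viscosity solution in the sense of [10].

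We shall use the following conditions. Each involves only one of the two variables.

- **(A1)** $T'$ is compact and $\eta$ is usc.
- **(A2)** For every $x\in K$, $L(\cdot,x)$ is lsc and each $f_i(\cdot,x)$ is continuous.
- **(A3)** For every $t\in T'$, $L(t,\cdot)$ is usc.
- **(A4)** For every $t\in T'$, each sequence with $G(t,x_n)\to0$ has a $\sigma$-limit point in $\mathcal N(t)$.

Condition (A4) holds if $K$ is compact and $G(t,\cdot)$ is lsc. It also allows discontinuous games: in a compact better-reply secure game with bounded costs, limits of $\varepsilon$-equilibria as $\varepsilon\to0$ are equilibria [18].

## 3. Regularization and Viscosity Solutions

For every scheme we have $0\le G_{R_n}\le G_{R_{n+1}}\le G$. Consequently,

$$\mathcal N(t)\subseteq\mathcal N_{n+1}(t)\subseteq\mathcal N_n(t),\qquad \varphi\le\varphi_{n+1}\le\varphi_n\le\omega_n,\qquad C\le C_{n+1}\le C_n.\tag{3}$$

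In particular, a solution $t_n$ of $(P_n)$ satisfies $C(t_n)\le v_n$. We begin with solvability.

**Proposition 3.1.** *Assume* (A1) *and* (A2). *Every finite pair $(R,E)$ is admissible. For every scheme, $C_n$ is lsc and $(P_n)$ has a solution.*

**Proof.** If $R$ is finite, $G_R(\cdot,x)$ is a sum of finite maxima of continuous functions, so it is continuous. For fixed $x$, the set

$$\{t:x\in\mathcal N(t)\}=\bigcap_i\bigcap_{y_i\in K_i}\{t:\Delta_i(t,x,y_i)\le0\}$$

is closed. The function $\varphi_{\{x\}}$ equals $L(\cdot,x)$ on this set and $+\infty$ elsewhere, so it is lsc. Hence $\varphi_E=\min_{x\in E}\varphi_{\{x\}}$ is lsc when $E$ is finite.

Now take any scheme. By admissibility, $\mathcal N_n$ has open fibres. Lemma 2.1 shows that $\omega_n$ is lsc, and therefore so is $\varphi_n$. If $\eta\equiv0$, this proves that $C_n$ is lsc.

Otherwise, let $t_j\to t$ and choose real numbers $\alpha\le\beta$ with $\alpha<\varphi_n(t)$ and $\beta<\omega_n(t)$. For large $j$,

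$$C_n(t_j)\ge\beta-\eta(t_j)(\beta-\alpha).$$

Since $\eta$ is usc, $\liminf_jC_n(t_j)\ge\eta(t)\alpha+(1-\eta(t))\beta$. By (3) we may let $\alpha\uparrow\varphi_n(t)$ and $\beta\uparrow\omega_n(t)$ while keeping $\alpha\le\beta$. Hence $C_n$ is lsc.

In both cases $C_n$ attains its minimum on the compact set $T'$. □

Call a scheme *exact at $t$* if

- **(e1)** the sets $\mathcal N_n(t)$ shrink to $\mathcal N(t)$, and
- **(e2)** $\eta(t)=0$ or $\varphi_{E_n}(t)\to\varphi(t)$.

**Proposition 3.2.** *Assume* (A1)–(A3), *and let a scheme be exact at every point of a set $S$ with $\inf_SC=v$. Then $C_n\downarrow C$ on $S$, and*

(V) *every $(P_n)$ has a solution, $v_n\downarrow v$, every sequence of solutions has a limit point, and each such point is a viscosity solution and minimizes $\operatorname{cl}C$.*

*If also $\inf_{U\cap S}C=\inf_UC$ for all $U$ in a base of $T'$, then $(C_n)_n$ epiconverges to $\operatorname{cl}C$.*

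**Proof.** Let $t\in S$. Lemma 2.2 gives $\omega_n(t)\downarrow\omega(t)$. If $\eta(t)>0$, then (e2) and $\varphi\le\varphi_n\le\varphi_{E_n}$ give $\varphi_n(t)\downarrow\varphi(t)$. Thus $C_n(t)\downarrow C(t)$. The remaining assertions follow from (3), Proposition 3.1 and Lemma 2.3. □

**Theorem 3.1.** *Assume* (A1)–(A4), *and let $\varepsilon_n\downarrow0$.*

(i) *There is a finite scheme with these tolerances for which* (V) *holds. If $T'$ has a countable base, it can be chosen so that $(C_n)_n$ also epiconverges to $\operatorname{cl}C$.*

(ii) *Suppose in addition that $G(\cdot,x)$ is usc for every $x$, and that $\eta\equiv0$ or $\varphi$ is lsc. Then* (V) *and epiconvergence to $\operatorname{cl}C$ hold for the functions $C_n=C^{\varepsilon_n}$ of* (1).

**Proof.** (i) Choose a countable set $S=\{s_1,s_2,\dots\}$ with $\inf_SC=v$. If $T'$ has a countable base, include in $S$ a minimizing sequence for $C$ on each nonempty member of that base.

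Each $f_i(s_j,\cdot)$ is bounded from below. So, for all $j,m\ge1$, there is a rule $r^{j,m}$ such that

$$\Delta_i(s_j,x,r_i^{j,m}(x))\ge\sup_{y_i\in K_i}\Delta_i(s_j,x,y_i)-\frac1m\qquad\text{for all } x\in K \text{ and all } i.$$

Choose also $x^{j,m}\in\mathcal N(s_j)$ with $L(s_j,x^{j,m})\to\varphi(s_j)$ as $m\to\infty$, and put

$$R_n=\{\mathrm{id}\}\cup\{r^{j,m}:j,m\le n\},\qquad E_n=\{x^{j,m}:j,m\le n\}.$$

This is a scheme by Proposition 3.1.

If $n\ge j$ and $x\in\mathcal N_n(s_j)$, then

$$G(s_j,x)\le G_{R_n}(s_j,x)+k/n<\varepsilon_n+k/n.$$

Hence (A4) gives (e1) at $s_j$. The choice of $E_n$ gives (e2), and Proposition 3.2 applies.

(ii) Let $R_n$ consist of all rules. Take $E_n=\emptyset$ if $\eta\equiv0$, and $E_n=K$ otherwise. These pairs are admissible, $C_n=C^{\varepsilon_n}$, and (A4) makes the scheme exact everywhere. Apply Proposition 3.2 with $S=T'$. □

**Remark 3.1.** Part (ii) contains the existence result of [10]. Under the hypotheses of [10, Propositions 3.1 and 3.2], each $f_i$ is lsc and $\sum_if_i(\cdot,x)$ is usc, which forces each $f_i(\cdot,x)$ to be continuous. Condition (A4) follows from the lower semicontinuity and coercivity of $G(t,\cdot)$ assumed there. The other parts of (A1)–(A3) follow directly from those hypotheses. The semicontinuity of $G(\cdot,x)$ and of $\varphi$ is obtained in [10, Remark 2.1 and the proof of Proposition 3.1].

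Part (i) dispenses with the joint lower semicontinuity of $L$ and of the $f_i$, the joint coercivity of the $f_i$, and conditions (iv) and (vi) of [10, Proposition 3.1].

**Corollary 3.1.** *Let $T'$ and $K$ be compact, $\eta$ usc, and $L,f_1,\dots,f_k$ separately continuous. Then $(P)$ has a viscosity solution relative to a finite scheme.*

**Proof.** The function $G(t,\cdot)$ is a supremum of continuous functions, so it is lsc and (A4) holds. Apply Theorem 3.1(i). □

The scheme of Theorem 3.1(i) is built from a minimizing sequence, so that statement is not constructive. We now give a scheme that can be written down before the costs are known.

Suppose that $(y^m)_m$ is a norm dense sequence in $K$. Let $R_n^*$ consist of the identity and the constant rules $x\mapsto y^m$ with $m\le n$. When $K$ is convex, add the rules

$$x\mapsto x+\frac1l(y^m-x),\qquad 1\le l,m\le n.$$

**Theorem 3.2.** *Assume* (A1)–(A3), *and let $K$ be compact for $\sigma$ and norm separable. Suppose that each $t\in T'$ satisfies one of the following conditions.*

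(α) *$\Psi(t,\cdot,y)$ is $\sigma$-lsc for every $y$, and $f_i(t,\cdot,x_{-i})$ is norm usc for all $i$ and $x_{-i}$.*

(β) *$K$ is convex, $\sigma$ is the weak topology, each $f_i(t,\cdot)$ is Gâteaux differentiable in $x_i$, and the map $F=(D_{x_i}f_i(t,\cdot))_i:K\to V^*$ is monotone and uniformly continuous for the norms.*

*Take $R_n=R_n^*$ and any $\varepsilon_n\downarrow0$. Suppose either that $\eta\equiv0$ and $E_n=\emptyset$, or that $\varphi$ is lsc and $E_n=K$. Then $C_n\downarrow C$ on all of $T'$, $(C_n)_n$ epiconverges to $\operatorname{cl}C$, and* (V) *holds.*

**Proof.** The pairs are admissible, and (e2) holds everywhere. By Proposition 3.2, it suffices to prove (e1) at each $t$.

Let $x_n\in\mathcal N_n(t)$, and let $\bar x\in K$ be a limit point of $(x_n)_n$. For every $r\in\bigcup_nR^*_n$,

$$\Psi(t,x_n,r(x_n))\le G_{R_n}(t,x_n)<\varepsilon_n\qquad\text{for large } n.\tag{4}$$

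We show that $\bar x\in\mathcal N(t)$.

Under (α), applying (4) to the constant rules gives $\Psi(t,\bar x,y^m)\le0$ for all $m$. The function $\Psi(t,\bar x,\cdot)$ is norm lsc, so by density it is nonpositive on $K$. Thus $\bar x\in\mathcal N(t)$.

Under (β), give $V$ the sum norm. The weakly compact set $K$ has finite diameter $D$. Let $\rho$ be the modulus of continuity of $F$. For $x,y\in K$ and $z=x+(y-x)/l$,

$$\begin{aligned}\Psi(t,x,z)&=\sum_i\int_0^1\big\langle F_i(x_i+s(z_i-x_i),x_{-i}),\,x_i-z_i\big\rangle\,ds\\&\ge\frac1l\big(\langle F(x),x-y\rangle-D\rho(D/l)\big)\\&\ge\frac1l\big(\langle F(y),x-y\rangle-D\rho(D/l)\big).\end{aligned}$$

The last step uses monotonicity. For fixed $l$ and $m$, inequality (4) therefore gives

$$\langle F(y^m),x_n-y^m\rangle\le l\varepsilon_n+D\rho(D/l)\qquad\text{for large } n.$$

Pass to the weak limit along the subsequence, and then let $l\to\infty$. We obtain $\langle F(y),\bar x-y\rangle\le0$ for $y=y^m$. By density and the continuity of $F$, this holds for all $y\in K$.

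We finish with Minty's argument [15]. Given $z_i\in K_i$ and $s\in(0,1]$, the choice $y=(\bar x_i+s(z_i-\bar x_i),\bar x_{-i})$ gives $\langle F_i(y),z_i-\bar x_i\rangle\ge0$. Integration in $s$ yields $f_i(t,z_i,\bar x_{-i})\ge f_i(t,\bar x)$. Hence $\bar x\in\mathcal N(t)$. □

**Remark 3.2.** Condition (α) holds whenever $\sigma$ is coarser than the norm topology and the functions $f_i(t,\cdot)$ are $\sigma$-continuous.

Condition (β) covers, for instance, a taxed Cournot market. Let $T'=K_i=\{u\in L^2(0,1):0\le u\le1\}$ with the weak topology, fix $a\in L^2(0,1)$, and put

$$f_i(t,x)=\Big\langle\sum_jx_j+t-a,\;x_i\Big\rangle,\qquad L(t,x)=-\Big\langle t,\sum_jx_j\Big\rangle.$$

Here $F$ is the gradient of a continuous convex quadratic function, whose minimizers on $K$ are equilibria. Yet $f_i(t,\cdot)$ is not weakly continuous, and $L$ is not jointly weakly lsc.

**Example 3.1.** Return to Example 2.1. Let $E_n=\{e_0,\dots,e_n\}$, let $R_n$ consist of the identity and the constant rules with values in $E_n$, and take $\varepsilon_n<1/2$. Then

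$$G_{R_n}(t,x)=\big(\max\{1/2,t_1,\dots,t_n\}+f_1(t,x)\big)^+.$$

The computation leading to (2) now involves only indices $j\le n$. It gives $\omega_n\ge2\varepsilon_n+(1-2\varepsilon_n)/n$, and hence $\varphi_n\ge1/n$. Both bounds are attained at $t=e_n$. So, for every constant $\eta$, the point $e_n$ solves $(P_n)$, $v_n\to0=v$, and $0$ is a viscosity solution.

We give two variants for the pessimistic problem. Say that $\omega$ is *regularized by* maps $Y_n$ if the functions $\sup_{x\in Y_n(t)}L(t,x)$ are lsc and decrease pointwise to $\omega$. When $T'$ is compact, Lemma 2.3 then gives epiconvergence and all of (V), with these functions in place of $C_n$.

The first variant concerns generalized Nash equilibria.

**Corollary 3.2.** *Let $T'$ and $K$ be compact, $K$ norm separable, and $\sigma$ coarser than the norm topology. Let follower $i$ be subject to the constraint $g_i(t,y_i,x_{-i})\le0$, and let $\mathcal N(t)\neq\emptyset$ denote the set of generalized Nash equilibria. Assume that*

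- *$L$ is lsc in $t$ and usc in $x$;*
- *the real-valued functions $f_i$ and $g_i$ are separately continuous;*
- *for all $i$, $t$ and $x_{-i}$, every feasible $y_i\in K_i$ is the $\sigma_i$-limit of a sequence in $K_i$ on which $g_i(t,\cdot,x_{-i})<0$.*

*Then $\omega$ is regularized by the sets $Y_n(t)$ of all $x\in K$ such that*

$$g_i(t,x)<\varepsilon_n,\qquad\min\{\Delta_i(t,x,y_i^m),-g_i(t,y_i^m,x_{-i})\}<\varepsilon_n\qquad(i\le k,\ m\le n).$$

**Proof.** These maps decrease, contain $\mathcal N$ and have open fibres. Let $\bar x$ be a limit point of a sequence $x_n\in Y_n(t)$. Then $g_i(t,\bar x)\le0$ and

$$\min\{\Delta_i(t,\bar x,y_i),-g_i(t,y_i,\bar x_{-i})\}\le0$$

for $y_i=y_i^m$, and by density for all $y_i\in K_i$. Thus $\Delta_i(t,\bar x,y_i)\le0$ for every strictly feasible $y_i$, and by continuity for every feasible one. So $Y_n(t)$ shrinks to $\mathcal N(t)$, and Lemmas 2.1 and 2.2 apply. □

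The second variant concerns a single follower, for whom no continuity is needed.

**Corollary 3.3.** *Let $k=1$, let $(T',d)$ be a compact metric space, and let $K$ be compact. Suppose that both $L$ and $-f_1$ are lsc in $t$ and usc in $x$. Put*

$$\mu(t)=\min_Kf_1(t,\cdot),\qquad \mu_n(t)=\sup_{s\in T'}\{\mu(s)-n\,d(s,t)\}.$$

*Then $\omega$ is regularized by $Y_n(t)=\{x\in K:f_1(t,x)<\mu_n(t)+\varepsilon_n\}$.*

**Proof.** The function $\mu$ is real-valued and usc, hence bounded from above. Its classical Lipschitz envelopes $\mu_n$ are therefore continuous and decrease pointwise to $\mu$. So the maps $Y_n$ decrease, contain $\mathcal N$ and have open fibres.

A limit point $\bar x$ of a sequence $x_n\in Y_n(t)$ satisfies $f_1(t,\bar x)\le\mu(t)$, that is, $\bar x\in\mathcal N(t)$. Apply Lemmas 2.1 and 2.2. □

## 4. Limits of Regularization

In this section all strategy sets are compact metric spaces. We regard each $K_i$ as isometrically embedded in a Banach space, with $\sigma_i$ the norm topology.

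For jointly continuous data, $\omega$ is usc. Bolte, Le, Pauwels and Vaiter [3] proved representation theorems for the value functions of smooth and polynomial bilevel problems. The next result is a counterpart for separately continuous data. It shows that such data already produce every bounded function that admits a pointwise lsc approximation.

**Theorem 4.1.** *For a bounded real function $h$ on a compact metric space $(T',d)$, the following are equivalent.*

(i) *$h$ is the pointwise limit of a sequence of lsc functions.*

(ii) *$\{h<c\}$ is an $F_\sigma$ set for every $c\in\mathbb R$.*

(iii) *$h=\omega$ for a problem with compact metric strategy sets and separately continuous costs.*

*In* (iii) *one can take $k=1$ and $L$ continuous and independent of $t$.*

**Proof.** Theorem 3.2 gives (iii)⇒(i). If lsc functions $g_n$ converge pointwise to $h$, then

$$\{h<c\}=\bigcup_{j,N\ge1}\ \bigcap_{n\ge N}\{g_n\le c-1/j\},$$

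which proves (i)⇒(ii).

Assume (ii). After an increasing affine change, we may suppose that $0\le h\le1$. Choose closed sets $A_n$ and rationals $q_n\in(0,1]$ such that

$$\{h<q\}=\bigcup\{A_n:q_n=q\}\qquad\text{for every rational } q\in(0,1].$$

Put $\delta_n(t)=\min\{1,d(t,A_n)\}$, with $\delta_n=1$ if $A_n$ is empty.

We use a form of the classical example of a separately continuous function on $[0,1]^2$:

$$\theta(a,b)=\frac{(a-b)^2}{a^2+b^2}\quad\text{for }(a,b)\ne(0,0),\qquad\theta(0,0)=1.$$

It takes values in $[0,1]$, equals $1$ on both axes, and vanishes at $(a,a)$ for $a>0$. In particular, $\theta(\delta_n(t),\delta_n(t))=\mathbf 1_{A_n}(t)$.

Let $K=T'\times[0,1]$, let $L(t,(s,\lambda))=\lambda$, and let

$$f_1(t,(s,\lambda))=d(t,s)+\sum_{n\ge1}2^{-n}(\lambda-q_n)^+\,\theta(\delta_n(t),\delta_n(s)).$$

The series converges uniformly, so $f_1$ is continuous in $t$ and continuous in $(s,\lambda)$.

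The function $f_1$ is nonnegative. It vanishes exactly when $s=t$ and $\lambda\le q_n$ for all $n$ with $t\in A_n$. The latter condition says that $\lambda\le q$ for every rational $q\in(h(t),1]$, that is, $\lambda\le h(t)$. Therefore

$$\mathcal N(t)=\{t\}\times[0,h(t)],\tag{5}$$

and $\omega=h$. □

For example, Theorem 3.2 applies to a problem whose function $\omega$ is the indicator of the irrationals in $[0,1]$, which has no point of continuity.

We now test the hypotheses. Start from separately continuous costs and $\eta\equiv0$, and make exactly one of the following changes:

- **(a)** $k=1$, and $L$ is only usc in $t$;
- **(b)** $k=1$, and $L$ is only lsc in $x$;
- **(c)** $k=1$, and $f_1$ is only lsc in $t$;
- **(d)** $k=1$, and $f_1$ is only usc in $x$;
- **(e)** $k=2$, and $f_1$ is only usc in $t$;
- **(f)** $k=2$, and $f_1$ is only lsc in $x$;
- **(g)** $k=1$, and $\eta$ is a given constant in $(0,1]$.

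Followers with a single strategy can be added to any problem. Thus (a)–(f) account for all the replacements of continuity by semicontinuity in one variable that are not covered by Theorem 3.2 or Corollary 3.3.

**Theorem 4.2.** *Let $X$ be the Cantor set. Each of the classes* (a)–(g) *contains*

(i) *a problem with $T'=X$ for which $C$ is not the pointwise limit of any sequence of lsc functions;*

(ii) *a problem with $T'=X\times X$ for which $s\mapsto\inf_{t\in X}C(s,t)$ is not Borel measurable.*

**Proof.** Let $B\subseteq X$ be any $G_\delta$ set. We first construct, in each class, a problem with

$$C=1-c\,\mathbf 1_B\qquad\text{for a constant } c>0.\tag{6}$$

Write $X\setminus B=\bigcup_nH_n$ with $H_n$ closed. Every open subset of $X$ is a countable disjoint union of clopen sets. Hence each set $H_n\setminus\bigcup_{j<n}H_j$ is a countable disjoint union of closed sets. It follows that $X\setminus B=\bigcup_{n\ge1}A_n$ for pairwise disjoint closed sets $A_n$, some possibly empty. Define $\delta_n$ as in the preceding proof.

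Let $Z=\{0\}\cup\{1/n:n\ge1\}$, and define on $X\times Z$

$$u(t,1/n)=\mathbf 1_{A_n}(t),\quad u(t,0)=0,\qquad w(t,1/n)=\delta_n(t),\quad w(t,0)=1.$$

The function $u$ is usc in $t$. It is continuous in $z$, because $u(t,\cdot)$ is nonzero at no more than one point, and that point is isolated. The function $w$ is continuous in $t$ and usc in $z$, and $z\,w(t,z)$ is continuous. Furthermore,

$$t\notin B\iff u(t,z)=1\text{ for some } z\iff w(t,z)=0\text{ for some } z.\tag{7}$$

Take the following data, with $f_2=0$ in (e) and (f).

| Class | $K$ | $f_1$ | $L$ |
|---|---|---|---|
| (a) | $Z$ | $0$ | $u$ |
| (b) | $Z$ | $z\,w(t,z)$ | $\mathbf 1_{Z\setminus\{0\}}$ |
| (c) | $Z\cup\{2\}$ | $-u$ on $Z$, and $-1/2$ at $2$ | $\mathbf 1_Z$ |
| (d) | $Z\cup\{2\}$ | $w$ on $Z$, and $0$ at $2$ | $\mathbf 1_Z$ |
| (e) | $\{0,1\}\times Z$ | $u(t,x_2)$ if $x_1=0$, and $1/2$ if $x_1=1$ | $x_1$ |
| (f) | $\{0,1\}\times Z$ | $-w(t,x_2)$ if $x_1=0$, and $0$ if $x_1=1$ | $x_1$ |

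In every row, $\mathcal N(t)\neq\emptyset$ and $L$ takes values in $\{0,1\}$. By (7), an equilibrium with $L=1$ exists exactly when $t\notin B$. This gives (6) with $c=1$.

For (g), apply the construction in Theorem 4.1 to $h=\mathbf 1_B$, and replace the leader's cost by $1-\lambda$. By (5), $\varphi=1-\mathbf 1_B$ and $\omega=1$. So (6) holds with $c=\eta$.

To prove (i), let $B$ be the complement of a countable dense subset of $X$. By Baire's theorem, $\{C<1\}=B$ is not an $F_\sigma$ set, and Theorem 4.1 applies.

To prove (ii), identify $X$ with $X\times X$ by a homeomorphism. There is an analytic non-Borel subset of $X$, and every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times X$ [9, Section 14]. Take for $B$ a $G_\delta$ set whose first projection is not Borel. By (6), this projection equals $\{s:\inf_tC(s,t)<1\}$. □

**Remark 4.1.** In (ii), regard $s$ as a parameter and $t$ as the leader's strategy, and call the resulting value $v(s)$. Pointwise limits of Borel functions are Borel. Hence no method whose approximate values are Borel functions of $s$ can converge to $v(s)$ for every $s$, whatever regularization it uses. That partial minimization can destroy Borel measurability is classical, and it is noted for bilevel problems in [3]. Theorem 4.2 shows that it happens after any one of the changes (a)–(g).

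Class (g) explains the difference between Theorems 3.1 and 3.2. A finite scheme independent of $s$ makes $C_n$ lsc on $X\times X$ by Proposition 3.1. Its values $\min_tC_n(s,t)$ are then lsc in $s$, so they fail to converge to $v(s)$ for some $s$. Thus, for separately continuous data and a constant $\eta>0$, viscosity solutions exist by Corollary 3.1, but the finite scheme must in general depend on the data.
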